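\documentclass[a4paper]{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks,colorlinks=true,allcolors=black]{hyperref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\pag}{pag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{On which metrics is $k$-server a covering problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted paging can be written as an online covering LP whose solutions are rounded online with constant loss. Antoniadis, Coester, Eli\'a\v{s}, Polak and Simon proved that $k$-server on HSTs has no such LP if the variables are required to encode the server configuration. We ask for the smallest possible loss on a given metric space when neither the size of the LP nor the meaning of its variables is restricted.
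We show that it is $\Theta(\log k)$ on an HST of depth two and $\Theta(\log^2 k)$ on a suitable general metric. Hence $k$-server has no constant-loss covering formulation of any kind, and on these spaces rounding is as costly as solving the problem from scratch.
The obstruction consists of two large sets that are far apart, and we prove that there is no other. Let $g$ be the least integer such that no two sets of $2^g$ points are at a distance of at least $g$ times their diameters. Then the optimal loss lies between $\Omega(\min\{g,\log k\})$ and $O(g^3)$ on every finite metric space, and the lower bound is tight on all HSTs of constant depth.
\end{abstract}

\section{Introduction}

Many randomized online algorithms are designed in three steps. The problem is written as a covering LP whose constraints arrive over time, a fractional solution is maintained whose variables never decrease, and this solution is rounded online~\citep{BuchbinderN09}. The best-known success of the method is the $O(\log k)$-competitive algorithm of \citet{BansalBN12} for weighted paging, which is the $k$-server problem on a weighted star. Their rounding accepts any monotone solution of the LP. As a consequence, new algorithms for online covering yield new algorithms for weighted paging at no extra effort. An example is the algorithm of \citet{Anand22} for covering with multiple predictions.

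It would be valuable to have the same modularity for $k$-server on other metrics. The polylogarithmic algorithms for hierarchically separated trees (HSTs) of \citet{BansalBMN15} and \citet{BubeckCLLM18} use variables that both increase and decrease. \citet{GuptaKP21} did find a covering relaxation on HSTs, and used it to obtain a ratio polylogarithmic in the number of points and the aspect ratio. Their algorithm moves the servers while it builds its own LP solution. Among the difficulties of working with an arbitrary solution, they mention that a solver may raise variables belonging to past time steps.

The closest earlier work is that of \citet{AntoniadisCEPS23}. They formalized the notion of an online covering formulation of $k$-server and proved that on HSTs no such formulation is \emph{configuration-encoding}. This property says that two algorithms with the same configuration at time $t$ assign the same values to the variables in the constraints of time $t$. Their proof plays a lower bound for mixing predictors against the upper bound of \citet{Anand22}, and it needs the property in order to compare the two benchmarks. A different restriction follows from the $\Omega(\log^2k)$ lower bound of \citet{BubeckCR23}. Since sparse covering LPs can be solved online with a ratio logarithmic in the row sparsity~\citep{GuptaN14}, a constant-loss formulation for general metrics cannot have rows with only $\mathrm{poly}(k)$ entries. Neither argument excludes a large LP whose variables describe the history of the servers.

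In this paper we turn the question into one about metric spaces: \emph{given a metric space, what loss does its best covering formulation have?} We answer it up to a polynomial for every finite metric space, and up to a constant for HSTs of constant depth. A constant loss is impossible already on two uniform spaces placed far apart. It is possible exactly on the spaces that resemble a weighted star with a bounded number of points at each leaf, and there a variant of the weighted paging LP achieves it.

\subsection{Preliminaries}

\paragraph{$\boldsymbol{k}$-server.} Throughout, $(M,d)$ is a metric space with $n$ points, and $1\le k<n$ servers start at distinct points. A \emph{schedule} $S$ for requests $r_1,\dots,r_T\in M$ is a sequence of $k$-element multisets $S_t\ni r_t$. Its cost is $\sum_t d(S_{t-1},S_t)$, where the distance of two multisets is the cost of a cheapest perfect matching. A schedule is \emph{lazy} if it moves only when the request is uncovered, and then moves just one server, to the request. It is standard that any schedule can be made lazy online without increasing its cost. We write $\rho(M,k)$ for the randomized competitive ratio against an oblivious adversary, with an additive constant allowed. The symbol $O_M(1)$ denotes a quantity bounded independently of $T$ and of the requests.

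\paragraph{HSTs.} An HST is a finite ultrametric. Its points are the leaves of a rooted tree with labels that do not increase away from the root, and the distance of two leaves is the label of their lowest common ancestor. Its depth is the combinatorial depth of this tree.

\paragraph{Covering formulations.} We use the notion of \citet{AntoniadisCEPS23}, with their constant factor made a parameter. For each horizon $T$, consider an LP
\[
\min\ c^\intercal x\qquad\text{s.t.}\qquad G_tx\ge b_t\quad(t=1,\dots,T),\qquad x\in[0,1]^N
\]
with non-negative coefficients. Here $N$ and $c$ are fixed in advance, and $G_t,b_t$ are determined by $r_1,\dots,r_t$. A vector in $[0,1]^N$ is \emph{feasible at time $t$} if it satisfies the constraints of times $1,\dots,t$. A \emph{monotone algorithm} is an online algorithm that sees the requests and outputs $y_1\le y_2\le\dots\le y_T$, with $y_t$ feasible at time $t$.

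\begin{definition}\label{def:formulation}
Such a family of LPs is a \emph{covering formulation with loss $\gamma$} if it has the following two properties.
\begin{description}
\item[Encoding.] Each lazy schedule $S$ is assigned vectors $x_1(S)\le\dots\le x_T(S)$ with $c^\intercal x_T(S)\le\cost(S)$. The vector $x_t(S)$ is feasible at time $t$ and depends only on the first $t$ requests and the first $t$ configurations of $S$.
\item[Rounding.] For each monotone algorithm there is a randomized online $k$-server algorithm whose expected cost on every request sequence is at most $\gamma\cdot c^\intercal y_T+O_M(1)$.
\end{description}
We denote by $\gamma(M,k)$ the infimum of the losses of all covering formulations.
\end{definition}

Nothing is assumed about $N$, the number of constraints, or computability. A trivial formulation shows that $\gamma(M,k)\le\rho(M,k)$: its rounding ignores the LP and runs a competitive algorithm (Observation~\ref{obs:trivial}). On weighted stars, $\gamma(M,k)=O(1)$ by \citet{BansalBN12}.

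\subsection{Our results}

Our first result is negative. It says that two far-apart sets force a loss as large as the competitive ratio inside them. Let $d(A,B)$ be the smallest distance between a point of $A$ and a point of $B$.

\begin{theorem}\label{thm:two}
Let $A,B\subseteq M$ be disjoint sets of at least two points each, and let $|A|+|B|-1\le k<n$. Then
\[
\gamma(M,k)\ \ge\ \frac1{16}\min\left\{\frac{d(A,B)}{\max\{\diam A,\diam B\}},\ \rho(A,|A|-1),\ \rho(B,|B|-1)\right\}.
\]
\end{theorem}

The reason is that an LP solver may raise variables of the past. If the requests alternate between the two sets, it can rely on a schedule that is idle at the moment, and pay for the other schedule afterwards at the offline price. A $k$-server algorithm cannot imitate this without travelling between the sets.

\begin{theorem}\label{thm:worst}
For every $k\ge3$ there is an HST of depth two on $k+1$ points with $\gamma(M,k)=\Theta(\log k)$, and a metric space on $k+1$ points with $\gamma(M,k)=\Theta(\log^2k)$. For $k+1$ equally spaced points on the line, $\gamma(M,k)=\Omega(\log k)$.
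\end{theorem}

This removes the configuration-encoding hypothesis from the theorem of \citet{AntoniadisCEPS23}, and it does so at the smallest possible depth. On the first two spaces, the trivial formulation is optimal up to a constant. By the $O(\log^2k)$-competitive algorithm for arbitrary metrics in a recent preprint~\citep{OpenAI26}, no metric space requires an asymptotically larger loss than the second one. None of our proofs uses that preprint.

Our main result is that the obstruction of Theorem~\ref{thm:two} is the only one.

\begin{definition}
The \emph{separation number} $g(M)$ is the least integer $g\ge1$ such that any two sets $A,B\subseteq M$ of $2^g$ points each satisfy
$d(A,B)<g\cdot\max\{\diam A,\diam B\}$.
\end{definition}

For example, weighted stars have $g(M)\le2$, and every space has $g(M)\le\log_2n$.

\begin{theorem}\label{thm:main}
For every finite metric space $M$ and every $k<n$, with $g=g(M)$,
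\[
\Omega\big(\min\{g,\log(k+1)\}\big)\ \le\ \gamma(M,k)\ \le\ O(g^3).
\]
The upper bound improves to $O(g^2)$ if $M$ is an HST or if $n=k+1$.
\end{theorem}

\begin{corollary}
A family of finite metric spaces has covering formulations of uniformly bounded loss, for all numbers of servers, if and only if its separation numbers are bounded.
\end{corollary}

The upper bounds are attained by an average of LPs for weighted paging with penalties, with $O(n^3T)$ variables in total. In two cases the bounds match.

\begin{theorem}\label{thm:tight}
If $M$ is an HST of constant depth, or an HST of any depth with $n=k+1$, then $\gamma(M,k)=\Theta\big(\min\{g(M),\log(k+1)\}\big)$.
\end{theorem}

For $n=k+1$, Theorems~\ref{thm:worst} and~\ref{thm:tight} show that both ends of the range from $\Omega(g)$ to $O(g^2)$ occur. We do not claim that the exponent $3$ is optimal for larger $n$. Our proof gives $O(g(g+R))$, where $R$ is the competitive ratio for up to $2^g$ servers on HSTs, and we insert the published bound $R=O(g^2)$.

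\subsection{Organization}

Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:structure} shows that a space with small separation number is close to a star of small clusters. Section~\ref{sec:local} studies a single cluster with a varying number of servers. Section~\ref{sec:lp} uses these two sections to construct the LP and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:tight}.

\section{Hardness for two far-apart sets}\label{sec:hard}

In this section we prove Theorems~\ref{thm:two} and~\ref{thm:worst}.

\subsection{Basic tools}

We use the following compactness principle. Suppose each finite request sequence comes with an upper bound on the expectation of some function of the algorithm's responses to it. If for every $L$ some randomized online algorithm meets the bounds of all sequences of length at most $L$, then a single algorithm meets all of them. Indeed, there are only finitely many requests and responses per step, so the response probabilities converge along a diagonal subsequence.

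\begin{observation}\label{obs:trivial}
$1\le\gamma(M,k)\le\rho(M,k)$.
\end{observation}
\begin{proof}
For the upper bound, take one variable $x$ of cost $c=T\diam M$ and the constraints $cx\ge\OPT(r_1,\dots,r_t)$. Encode every schedule by the smallest feasible value, and round by running a competitive algorithm.

For the lower bound, take a formulation with loss $\gamma$ and a lazy $\rho'$-competitive algorithm. The expectation of its encoding is a monotone algorithm. Rounding it gives a $\gamma\rho'$-competitive algorithm for each horizon, with a common additive constant. Shorter sequences are handled by repeating their last request, so compactness gives $\rho(M,k)\le\gamma\rho'$. Now let $\rho'$ tend to $\rho(M,k)$.
\end{proof}

The next lemma is the folklore way of requesting several points at once.

\begin{lemma}\label{lem:blocks}
Let $X$ be a finite metric space and $j<|X|$. For each non-empty $Q\subseteq X$ with $|Q|\le j$ there is a sequence of points of $Q$, called the \emph{block} of $Q$, whose length depends only on $|Q|$, such that the following holds. Given a lazy online $j$-server algorithm that serves the blocks of $Q_1,Q_2,\dots$, one can choose online $j$-element sets $Y_i\supseteq Q_i$ such that $\sum_id(Y_{i-1},Y_i)$ is at most the cost of the algorithm.
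\end{lemma}
\begin{proof}
The block lists $Q$ a total of $\lceil2j\diam(X)/d_{\min}\rceil$ times, where $d_{\min}$ is the smallest positive distance. Let $Y_0$ be the initial configuration. If the algorithm covers $Q_i$ at some moment of the $i$th block, let $Y_i$ be its configuration at that moment. Otherwise it moves in every repetition and pays at least $2j\diam X$. This is enough to go from its configuration before the block to its configuration after the block via an arbitrary $Y_i\supseteq Q_i$.
\end{proof}

\subsection{Short hard sequences}

With $|A|-1$ servers at distinct points of $A$, a configuration is described by the uncovered point, the \emph{hole}. A \emph{trajectory} for $\tau_1,\dots,\tau_L\in A$ is a sequence of holes $h_i\in A\setminus\{\tau_i\}$. Its \emph{length} is $\sum_{i=2}^Ld(h_{i-1},h_i)$, so the first position is free. Fix $\delta\ge\diam A$ and call $\tau$ \emph{light} if it has a trajectory of length at most $\delta$. Single requests are light. A light sequence stays light when we pass to a contiguous part or repeat its last request.

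We need light sequences that remain hard when the algorithm can quit for a price $D$. This is the escape price of \citet{BubeckCR23}, who establish such hardness for their particular construction. We derive it from the competitive ratio alone.

\begin{lemma}\label{lem:chunk}
Let $0<v\le D/2$ and $2v/\delta+4<\rho(A,|A|-1)$. There is a distribution over light sequences, all with the same number of requests, on which every trajectory chosen online satisfies $\E[\min\{\text{length},D\}]\ge v$.
\end{lemma}
\begin{proof}
Suppose not. By the minimax theorem, for each $L$ some randomized online algorithm has $\E[\min\{\text{length},D\}]\le v$ on all light sequences of $L$ requests, and hence on all shorter ones. By compactness, one algorithm $\mathcal A$ achieves this on all light sequences.

We build an algorithm for arbitrary sequences. Split the input greedily into maximal light phases, which can be done online. A phase together with the next request is not light. Hence $\OPT$ pays at least $\delta$ for each phase except the last.

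At the start of a phase, launch a copy of $\mathcal A$. Whenever the trajectory of the current copy reaches length $D$, launch a new copy with fresh randomness at the next request. Condition on the moment at which a copy is launched. The rest of the phase is then a fixed light sequence. The copy costs at most $\delta$ for its first position and overshoots $D$ by at most $\delta$, so its expected cost is at most $v+2\delta$. By Markov's inequality, it reaches length $D$ with probability at most $v/D\le1/2$. A phase therefore costs at most $2v+4\delta$ in expectation. This gives $\rho(A,|A|-1)\le2v/\delta+4$, a contradiction.
\end{proof}

\subsection{Lower bounds on the loss}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $D=d(A,B)$, let $\delta$ be the larger diameter, and let $\lambda$ be the minimum in the statement. By Observation~\ref{obs:trivial} we may assume $\lambda>16$. Then $v=\lambda\delta/4$ satisfies the hypotheses of Lemma~\ref{lem:chunk} for both $A$ and $B$. Call the resulting random sequences \emph{$A$-chunks} and \emph{$B$-chunks}.

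Choose $U\supseteq A\cup B$ with $|U|=k+1$ and put $U_0=U\setminus(A\cup B)$. The instance has $J$ rounds. Each round consists of an $A$-chunk followed by a $B$-chunk, and all chunks are independent. Each element $\tau_i$ of a chunk is presented as the block of $U_0\cup\{\tau_i\}$ in the space $U$. The horizon $T$ and the chunk boundaries are deterministic. Fix a formulation with loss $\gamma$.

\emph{A cheap monotone algorithm.} Define a schedule $S^A$ that covers all of $U$ except for a hole in $A$. During an $A$-chunk the hole follows a trajectory of length at most $\delta$, chosen as a function of that chunk. During a $B$-chunk it does not move. Define $S^B$ symmetrically, with its hole at a fixed point of $B$ during the first $A$-chunk. Each schedule pays at most $\delta$ to reach the start of a trajectory, so each costs at most $2\delta J+O_M(1)$. We write $x_t(S^A)$ and $x_t(S^B)$ for the encodings of their lazy versions.

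Neither schedule can be computed online. However, if $t$ lies in a $B$-chunk, then the first $t$ configurations of $S^A$ depend only on completed chunks. So $x_t(S^A)$ is known at time $t$. Likewise, $x_t(S^B)$ is known at time $t$ if $t$ lies in an $A$-chunk. Writing $\vee$ for the coordinatewise maximum, let $y_0=0$ and
\[
y_t=\begin{cases}
y_{t-1}\vee x_t(S^B)&\text{if $t$ lies in an $A$-chunk,}\\
y_{t-1}\vee x_t(S^A)&\text{if $t$ lies in a $B$-chunk.}
\end{cases}
\]
If the requests ever leave the support of our distribution, set all variables to $1$. Raising variables preserves feasibility, so this is a monotone algorithm. On our instances $y_T\le x_T(S^A)\vee x_T(S^B)$, and thus $c^\intercal y_T\le4\delta J+O_M(1)$. Rounding gives an online $k$-server algorithm of expected cost at most
\begin{equation}\label{eq:cheap}
4\gamma\delta J+O_M(1).
\end{equation}

\emph{Every $k$-server algorithm is expensive.} It suffices to consider deterministic algorithms. At an extra cost of $O_M(1)$, we may let the algorithm start on $k$ points of $U$ and make it lazy, so that it stays in $U$. Lemma~\ref{lem:blocks} then gives, online, a hole $h_i\in(A\cup B)\setminus\{\tau_i\}$ for every element $\tau_i$ of every chunk. The distance travelled by this hole is at most the cost of the algorithm.

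Condition on the past just before an $A$-chunk, and suppose the hole is in $A$. Consider the online trajectory in $A$ that copies the hole until it first enters $B$, and continues arbitrarily afterwards. During the chunk, the hole travels at least the minimum of $D$ and the length of this trajectory. By Lemma~\ref{lem:chunk}, this is at least $v$ in expectation. The same holds for a $B$-chunk that finds the hole in $B$. If neither situation occurs in a round, then the hole passes from $B$ to $A$ during the $A$-chunk and travels at least $D\ge v$. Hence each round after the first costs at least $v$ in expectation.

The total expected cost is thus at least $vJ-O_M(1)$. Comparing with~\eqref{eq:cheap} as $J\to\infty$ gives $\gamma\ge v/(4\delta)=\lambda/16$.
\end{proof}

For $\lambda>16$, the proof used only that feasible sets are closed upwards, and that the objective is monotone and subadditive under $\vee$. It therefore applies equally to covering integer programs, to semidefinite covering constraints, and to monotone norms as objectives.

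\begin{proposition}[\citet{BubeckCR23,BubeckCLL21}]\label{prop:known}
Every metric space $X$ with $s\ge2$ points satisfies $\Omega(\log s)\le\rho(X,s-1)\le O(\log^2s)$. On HSTs, $\rho(X,s-1)=O(\log s)$. For every $s$ there is such a space with $\rho(X,s-1)=\Omega(\log^2s)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $s=\lfloor(k+1)/2\rfloor$. Let $X$ be either the uniform space on $s$ points or the hard space of Proposition~\ref{prop:known}. Take two copies of $X$, and one further point if $k$ is even. Set all remaining distances to $\rho(X,s-1)\diam X$. For uniform $X$ this is an HST of depth two. Theorem~\ref{thm:two} gives $\gamma(M,k)\ge\rho(X,s-1)/16$. Observation~\ref{obs:trivial} and Proposition~\ref{prop:known} give the matching upper bounds. On the line, apply Theorem~\ref{thm:two} to the first and the last $\lfloor\sqrt{k+1}\rfloor$ points.
\end{proof}

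\section{Metrics with small separation number}\label{sec:structure}

A \emph{clustering} of $M$ with \emph{stretch} $\sigma$ is a partition into clusters, where each cluster $C$ has a weight $w_C>0$ and an ultrametric $d_C$, such that
\begin{align*}
d(p,q)&\le d_C(p,q)\le w_C&&\text{for }p,q\in C,\\
d(p,q)&\le\sigma(w_C+w_{C'})&&\text{for }p\in C,\ q\in C'\ne C.
\end{align*}
Its \emph{star metric} $\hat d(p,q)$ equals $d_C(p,q)$ in the first case and $w_C+w_{C'}$ in the second.

We use the random partition of \citet{CalinescuKR04}, with radii adapted to the local density as in local metric embeddings~\citep{AbrahamBN07}. We also use the theorem of \citet{FRT04}: every $s$-point metric is dominated by a random ultrametric that expands each distance by $O(\log s)$ in expectation.

\begin{lemma}\label{lem:structure}
Let $g=g(M)$. There is a distribution over at most $n^2$ clusterings, each with stretch $5g$ and with clusters of fewer than $2^g$ points, such that $\E[\hat d(p,q)]\le O(g)\,d(p,q)$ for all $p,q$. If $M$ is an HST, there is a single such clustering with $\hat d\le2d$, in which each $d_C$ is the restriction of $d$.
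\end{lemma}
\begin{proof}
Let $s=2^g$. If $n<s$, use one cluster of weight $\diam M$. Its ultrametric is $d$ if $M$ is an HST, and otherwise that of \citet{FRT04}, truncated at $\diam M$.

Now assume $n\ge s$. Let $\rad(p)>0$ be the smallest radius of a closed ball around $p$ with at least $s$ points. This function is $1$-Lipschitz. Choose $s$ points from the ball of $p$ and $s$ points from the ball of $q$. The definition of $g$, applied to these sets, gives
\begin{equation}\label{eq:rad}
d(p,q)\le(2g+2)\max\{\rad(p),\rad(q)\}\le4g\max\{\rad(p),\rad(q)\}.
\end{equation}

If $M$ is an HST, the open balls $\{q:d(p,q)<\rad(p)\}$ partition $M$, and $\rad$ is constant on each of them. Take them as clusters, with weight $\rad(p)$. Points in different clusters satisfy $d(p,q)\ge\max\{\rad(p),\rad(q)\}$, so $\hat d\le2d$. The stretch is bounded by~\eqref{eq:rad}.

For general $M$, choose $\theta\in[1/8,1/4]$ uniformly, and independently a uniformly random order of $M$. Say that $z$ \emph{captures} $p$ if $d(p,z)\le\theta\rad(z)$. Assign each point to the first $z$ that captures it. The cluster $C$ of $z$ gets weight $w_C=\rad(z)$. It has fewer than $s$ points and diameter at most $w_C$, and its points satisfy $\frac34w_C\le\rad(p)\le\frac54w_C$. By~\eqref{eq:rad}, the stretch is at most $5g$. Let $d_C$ be the ultrametric of \citet{FRT04} for $C$, truncated at $w_C$.

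Fix $p\ne q$. The event that they share a cluster contributes $O(g)\,d(p,q)$ to $\E[\hat d(p,q)]$. If they are separated, then $\hat d(p,q)\le\frac43(2\rad(p)+d(p,q))$. This is $O(d(p,q))$ when $d(p,q)\ge\rad(p)/8$. So suppose $d(p,q)<\rad(p)/8$. It suffices to show that $p$ and $q$ are separated with probability $O(g)\,d(p,q)/\rad(p)$.

Let $a_z=d(z,\{p,q\})/\rad(z)$. Only points with $a_z\le1/4$ can capture $p$ or $q$. They satisfy $d(z,p)\le\rad(z)/4+\rad(p)/8$. The Lipschitz property then gives $\frac12\rad(p)\le\rad(z)\le\frac32\rad(p)$, and hence $d(z,p)\le\rad(p)/2$. So there are fewer than $s$ such points. Number them by increasing $a_z$.

If $p$ and $q$ are separated, then the first point that captures either of them captures only one. For this to be the point $z$ with number $i$, we need $a_z\le\theta<a_z+d(p,q)/\rad(z)$, and $z$ must precede the points numbered $1,\dots,i-1$ in the random order. These events are independent, and both occur with probability at most $16\,d(p,q)/(i\rad(p))$. Summing over $i<s$ gives the claim.

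Finally, by Carath\'eodory's theorem, at most $n^2$ of the clusterings suffice to obtain the same expected distances.
\end{proof}

\section{A cluster with a varying number of servers}\label{sec:local}

We want to treat the $j$th server of a cluster as a page, which incurs a penalty while it is absent. Such marginal costs come from the allocation problem of \citet{CoteMP08} and its fractional version in \citet{BansalBMN15}. There, the algorithm makes sure that the $j$th server is present only if the previous ones are. An arbitrary solution of our covering LP need not respect this order. The purpose of this section is to show that it gains at most a constant factor by violating it.

Fix a cluster $C$ with $m$ points and weight $w$. Add a \emph{hub} $o$ at distance $w$ from every point of $(C,d_C)$. For multisets $X,Y$ of points of $C$, let $d_C(X,Y)$ be their matching distance after the smaller one is padded with copies of $o$. This is a metric, and adding or deleting a point costs $w$.

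In this section, $r_1,r_2,\dots$ are the requests to $C$ only. A \emph{quota sequence} $\kappa$ consists of numbers $\kappa_1,\kappa_2,\ldots\in\{1,\dots,m\}$. Its work function is given by $W_0^\kappa(X)=w|X|$ and
\begin{equation}\label{eq:work}
W_u^\kappa(X)=\min\{W_{u-1}^\kappa(Y)+d_C(Y,X):\ r_u\in Y,\ |Y|\le\kappa_u\}.
\end{equation}
It is $1$-Lipschitz in $X$. If $\kappa$ has $u$ terms, we write $F(\kappa)=W_u^\kappa(\emptyset)$ for the optimal cost of obeying the quotas, starting and ending at the hub. For the constant quota $j$ we write $W_u^j$, and we set $f_j(u)=W_u^j(\emptyset)$. For $2\le j\le m$, the \emph{penalty} of the $j$th server is
\[
\pi_j(u)=\big(f_{j-1}(u)-f_{j-1}(u-1)\big)-\big(f_j(u)-f_j(u-1)\big).
\]
Finally, let
\[
P(\kappa)=\sum_v\sum_{j>\kappa_v}\pi_j(v),\qquad V(\kappa)=\sum_{v\ge2}|\kappa_v-\kappa_{v-1}|.
\]

\subsection{An exchange inequality}

For $u\ge1$ and $|X|\le\kappa_u$, the value $W_u^\kappa(X)$ is the cost of a minimum-cost flow. The network has layers $0,\dots,u$, each a copy of $C\cup\{o\}$. Inside a layer, any two nodes are joined in both directions at the cost of their distance. For $v=1,\dots,u$ and each $p$, there is an arc of cost $0$ from $(p,v-1)$ to $(p,v)$, which must carry at least one unit if $p=r_v$. There are no upper capacities. The node $(o,v-1)$ has supply $\kappa_v-\kappa_{v-1}$, where $\kappa_0=0$. The demands in layer $u$ are given by $X$, padded with copies of $o$ to size $\kappa_u$. We count demands as negative supplies. Only the supplies depend on $\kappa$ and $X$.

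Let $\Phi(\mu)$ be the minimum cost for a feasible integral supply vector $\mu$, and let $\chi_a$ be the unit vector of node $a$. The following standard property of flows is a form of the quasiconvexity of \citet{KoutsoupiasP95}.

\begin{observation}\label{obs:exchange}
If $\mu,\mu'$ are feasible and $\mu'(a)>\mu(a)$, then there is a node $b$ with $\mu'(b)<\mu(b)$ and
\[
\Phi(\mu+\chi_a-\chi_b)+\Phi(\mu'-\chi_a+\chi_b)\le\Phi(\mu)+\Phi(\mu').
\]
\end{observation}
\begin{proof}
Take optimal integral flows $\psi,\psi'$. A sign-consistent path decomposition of $\psi'-\psi$ contains a path from $a$ to such a node $b$. Add one unit along this path to $\psi$, and subtract it from $\psi'$. On every arc, the new values lie between the old ones and have the same sum.
\end{proof}

Let $\overline W{}_u^j(X)=W_u^j(X)-f_j(u)$.

\begin{lemma}\label{lem:marginal}
Let $u\ge1$ and $1\le j<m$. Then $0\le\pi_{j+1}(u)\le2w$, and $|\overline W{}_u^j(X)-\overline W{}_u^{j+1}(X)|\le2w$ whenever $|X|\le j$.
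\end{lemma}
\begin{proof}
Let $|X|,|X'|\le j$. Apply Observation~\ref{obs:exchange} to the supplies of $W_u^j(X)$ and $W_u^{j+1}(X')$, with $a=(o,0)$. Then $b=(p,u)$ for some $p\in X'\cup\{o\}$, and
\begin{equation}\label{eq:quasi}
W_u^{j+1}(X+p)+W_u^j(X'-p)\le W_u^j(X)+W_u^{j+1}(X'),
\end{equation}
where adding or removing $o$ has no effect. Omitting $p$ changes the left side by at most $2w$. So the values of $W_u^j-W_u^{j+1}$ on multisets of size at most $j$ differ by at most $2w$. Comparing with the empty set gives the second claim.

For the first claim, note that $f_j(1)=2w$ for all $j$, so $\pi_{j+1}(1)=0$. By~\eqref{eq:work} and the Lipschitz property,
\[
f_j(u+1)-f_j(u)=W_u^j(\{r_{u+1}\})+w-W_u^j(\emptyset)\in[0,2w].
\]
Take $X=\{r_{u+1}\}$ and $X'=\emptyset$ in~\eqref{eq:quasi}. This forces $p=o$ and shows that the displayed increment does not grow when $j$ is replaced by $j+1$.
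\end{proof}

\subsection{From quotas to penalties}

The next lemma is a version of the hit cost estimate of \citet{CoteMP08}. We include a proof for our setting.

\begin{lemma}\label{lem:quota}
Every quota sequence $\kappa$ with $u$ terms satisfies
\[
|F(\kappa)-P(\kappa)-f_m(u)|\le4wV(\kappa).
\]
Moreover, $0\le f_m(u)\le2mw$.
\end{lemma}
\begin{proof}
The last claim holds because $m$ servers can cover all of $C$. For the first, we observe that
\begin{equation}\label{eq:change}
|\overline W{}_v^i(Y)-\overline W{}_v^j(Y)|\le4w|i-j|\qquad\text{if }|Y|\le\max\{i,j\}.
\end{equation}
Indeed, delete at most $|i-j|$ points so that $|Y|\le\min\{i,j\}$. This changes each term by at most $w|i-j|$. Then apply Lemma~\ref{lem:marginal} $|i-j|$ times.

Let $H_v=\sum_{l\le v}(f_{\kappa_l}(l)-f_{\kappa_l}(l-1))$ and $V_v=V(\kappa_1,\dots,\kappa_v)$. We show by induction that for all $X$,
\[
|W_v^\kappa(X)-\overline W{}_v^{\kappa_v}(X)-H_v|\le4wV_v.
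\]
For $v=1$ the left side is zero. For $v>1$, let $j=\kappa_v$. By the induction hypothesis and~\eqref{eq:change}, all $Y$ with $|Y|\le j$ satisfy
\[
\big|W_{v-1}^\kappa(Y)-W_{v-1}^j(Y)-\big(H_{v-1}-f_j(v-1)\big)\big|\le4wV_v.
\]
Both $W_v^\kappa$ and $W_v^j$ arise from~\eqref{eq:work} by minimizing over the same multisets $Y$. Hence the same inequality holds with $W_v^\kappa(X)-W_v^j(X)$ in place of the first two terms. Since $H_{v-1}-f_j(v-1)=H_v-f_j(v)$, the induction is complete.

Now take $v=u$ and $X=\emptyset$, and note that $H_u=P(\kappa)+f_m(u)$ by telescoping.
\end{proof}

At a single request, a later server may have a larger penalty than an earlier one. The key fact is that this excess cannot accumulate. The bound does not depend on how far apart the two indices are.

\begin{lemma}\label{lem:convex}
For $2\le i<j\le m$ and every interval $I$ of requests,
\[
\sum_{v\in I}\pi_j(v)\le\sum_{v\in I}\pi_i(v)+8w.
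\]
\end{lemma}
\begin{proof}
All penalties vanish at the first request, so we may assume $I=\{u+1,\dots,u'\}$ with $1\le u<u'$. Let $F(l,l')$ be the value of $F$ for quota $l$ on the first $u$ requests and quota $l'$ on $I$. Apply Observation~\ref{obs:exchange} to the supplies $\mu$ of $F(i,i-1)$ and $\mu'$ of $F(j,j)$, with $a=(o,u)$. The only node with $\mu'(b)<\mu(b)$ is $b=(o,u')$. Therefore
\[
F(i,i)+F(j,j-1)\le F(i,i-1)+F(j,j).
\]
By Lemma~\ref{lem:quota}, the difference $F(l,l-1)-F(l,l)$ is within $4w$ of $\sum_{v\in I}\pi_l(v)$. Use this for $l=i$ and for $l=j$.
\end{proof}

\begin{lemma}\label{lem:unsorted}
Let $Z_1,\dots,Z_u$ be subsets of $\{1,\dots,m\}$ that contain $1$, and let $\kappa_v=|Z_v|$. Then
\[
F(\kappa)\le\sum_v\sum_{j\notin Z_v}\pi_j(v)+20w\sum_{v\ge2}|Z_v\triangle Z_{v-1}|+10mw.
\]
\end{lemma}
\begin{proof}
Let $K=\sum_{v\ge2}|Z_v\triangle Z_{v-1}|$, so that $V(\kappa)\le K$. The sets $I_v=\{1,\dots,\kappa_v\}\setminus Z_v$ and $J_v=Z_v\setminus\{1,\dots,\kappa_v\}$ have the same size, and
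\begin{equation}\label{eq:excess}
P(\kappa)-\sum_v\sum_{j\notin Z_v}\pi_j(v)=\sum_v\Big(\sum_{j\in J_v}\pi_j(v)-\sum_{i\in I_v}\pi_i(v)\Big).
\end{equation}
Maintain a perfect matching between $I_v$ and $J_v$. Keep a pair $(i,j)$ for as long as $i\in I_v$ and $j\in J_v$, and match the other elements arbitrarily. A pair is broken only if one of its elements enters or leaves $Z_v$ or $\{1,\dots,\kappa_v\}$. So at most $K+V(\kappa)\le2K$ pairs are broken, and at most $2K+m$ are ever formed.

Each pair satisfies $2\le i<j$ and exists during an interval. By Lemma~\ref{lem:convex}, it contributes at most $8w$ to~\eqref{eq:excess}. Hence~\eqref{eq:excess} is at most $16wK+8mw$. Lemma~\ref{lem:quota} gives $F(\kappa)\le P(\kappa)+4wK+2mw$, which completes the proof.
\end{proof}

\section{Covering LPs for stars of clusters}\label{sec:lp}

Fix a clustering with stretch $\sigma\ge1$. We first relate $k$-server to a paging problem with penalties, and then write that problem as a covering LP.

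\subsection{Reduction to paging with penalties}

For each cluster $C$, create \emph{pages} $(C,1),\dots,(C,|C|)$ of weight $w_C$. There are $n$ pages in total, and $w_e$ denotes the weight of page $e$. Suppose that $r_t$ is the $u$th request to the cluster $C$. Then $e_t=(C,1)$ is the \emph{mandatory} page at time $t$, and each page $e=(C,j)$ with $j\ge2$ has penalty $\pi_e(t)=\pi_j(u)$, as defined in Section~\ref{sec:local}. All other penalties at time $t$ are zero. These quantities depend only on $r_1,\dots,r_t$.

A \emph{cache sequence} $Z$ consists of sets $Z_t$ of $k$ pages with $e_t\in Z_t$. Its cost is
\[
\pag(Z)=\sum_{t\ge2}\sum_{e\in Z_t\triangle Z_{t-1}}w_e+\sum_t\sum_{e\notin Z_t}\pi_e(t).
\]
Let $\pag_C(Z)$ be the part of this cost that is due to the pages of $C$.

Let $C^+$ be the HST obtained from $(C,d_C)$ by adding $\min\{|C|,n-k\}$ \emph{dummy points}, each at distance $w_C$ from all other points. Let $R\ge1$ be such that, for every cluster $C$, there is an $R$-competitive algorithm for $|C|$ servers on $C^+$.

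\begin{lemma}\label{lem:reduction}
\begin{enumerate}
\item[(a)] A lazy schedule $S$ can be converted online into a cache sequence with $\pag(Z)\le6\cost_{\hat d}(S)+O_M(1)$, where $\cost_{\hat d}$ is measured in the star metric.
\item[(b)] A cache sequence $Z$ can be converted online into a random schedule whose expected cost in $(M,d)$ is $O(\sigma+R)\pag(Z)+O_M(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z_t=\{(C,j):j\le|S_t\cap C|\}$. Put $L_C=\sum_td_C(S_{t-1}\cap C,S_t\cap C)$, so that $\sum_CL_C\le\cost_{\hat d}(S)$. The movement part of $\pag_C(Z)$ is at most $L_C$. The penalty part equals $P(\kappa)$, where $\kappa$ lists the values $|S_t\cap C|$ at the requests to $C$. We have $w_CV(\kappa)\le L_C$ and $F(\kappa)\le L_C+2|C|w_C$. Lemma~\ref{lem:quota} gives $P(\kappa)\le5L_C+O_M(1)$.

(b) Fix a cluster $C$ with $m$ points. Let $k_t^C$ be the number of its pages in $Z_t$, and let $\kappa$ list these numbers at the requests to $C$. By Lemma~\ref{lem:unsorted},
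\begin{equation}\label{eq:F}
F(\kappa)\le20\pag_C(Z)+O_M(1).
\end{equation}

Simulate a lazy $R$-competitive algorithm with $m$ servers on $C^+$. At the $u$th request to $C$, give it the block of the set consisting of this request and the first $m-\kappa_u$ dummy points. There are enough dummy points, because only $n-k$ pages are outside $Z_t$. The set has at most $m$ elements, because $\kappa_u\ge1$.

The offline cost of the simulated instance is at most $F(\kappa)+O_M(1)$. To see this, take a solution of cost $F(\kappa)$ and keep the servers at its hub in a stack. Place the $i$th server from the bottom on the $i$th dummy point, or on the last one if there are fewer than $i$. At the $u$th request the stack holds at least $m-\kappa_u$ servers, so all requested points are covered.

Apply Lemma~\ref{lem:blocks} to the simulated algorithm and intersect the resulting sets with $C$. We obtain, online, sets $X_u\subseteq C$ that contain the $u$th request and satisfy $|X_u|\le\kappa_u$. Collapsing the dummy points into the hub does not increase distances, so
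\[
\E\Big[\sum_ud_C(X_{u-1},X_u)\Big]\le R\cdot F(\kappa)+O_M(1).
\]
Extend these sets to sets $X_t^C$ for all times $t$. Start with the empty set, and between two requests to $C$ delete points only when this is needed for $|X_t^C|\le k_t^C$. Each deletion is caused by a unit decrease of $k_t^C$ and adds at most $2w_C$ to the total distance. Together with~\eqref{eq:F}, this gives
\begin{equation}\label{eq:inside}
\E\Big[\sum_td_C(X_{t-1}^C,X_t^C)\Big]\le(20R+2)\pag_C(Z)+O_M(1).
\end{equation}

Now fix a point $o_C$ in each cluster. At time $t$, our schedule has servers on $X_t^C$ and another $k_t^C-|X_t^C|$ servers on $o_C$, for each $C$. This uses exactly $k$ servers and covers $r_t$. Since $d\le d_C\le w_C$ on $C$, the point $o_C$ can play the role of the hub at no extra cost. A step is carried out as follows. First rearrange the clusters that do not gain servers, then move the surplus servers between the points $o_C$, and then rearrange the other clusters. The rearrangements are bounded by~\eqref{eq:inside}. The moves between clusters cost at most $\sigma\sum_{t\ge2}\sum_Cw_C|k_t^C-k_{t-1}^C|\le\sigma\pag(Z)$, and the first step costs $O_M(1)$.
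\end{proof}

\subsection{The linear program}

For each page, we divide time into \emph{periods}. For $(C,1)$, a new period begins with every request to $C$. For $e=(C,j)$ with $j\ge2$, a period ends after the first step at which the penalties of $e$ within it sum to at least $w_e$. By Lemma~\ref{lem:marginal}, the penalties within any period sum to at most $3w_e$. Let $\phi(e,t)$ be the number of the period of $e$ that contains $t$. The LP is
\begin{equation}\label{eq:lp}
\min\ \sum_e\sum_{\phi=1}^Tw_ex_{e,\phi}\qquad\text{s.t.}\qquad\sum_{e\ne e_t}x_{e,\phi(e,t)}\ge n-k\quad(t=1,\dots,T),
\end{equation}
with all variables in $[0,1]$. If the clusters are single points, this is the weighted paging LP on a fixed set of $n$ pages. We use the known rounding for that case; see also \citet[Section~7.2]{BuchbinderN09}.

\begin{proposition}[\citet{BansalBN12}]\label{prop:round}
Given online vectors $z_t\in[0,1]^n$ with coordinate sum $n-k$, one can maintain online random sets $Z_t$ of $k$ pages such that $\Pr[e\notin Z_t]=z_t(e)$ and
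\[
\E\Big[\sum_{t\ge2}\sum_{e\in Z_t\triangle Z_{t-1}}w_e\Big]\le O(1)\sum_{t\ge2}\sum_ew_e|z_t(e)-z_{t-1}(e)|+O\Big(\sum_ew_e\Big).
\]
\end{proposition}

\begin{lemma}\label{lem:lp}
\begin{enumerate}
\item[(a)] A cache sequence $Z$ can be converted online into a monotone feasible sequence for~\eqref{eq:lp} of cost at most $\pag(Z)+O_M(1)$.
\item[(b)] A monotone feasible sequence $y_1\le\dots\le y_T$ can be converted online into a random cache sequence with $\E[\pag(Z)]\le O(c^\intercal y_T)+O_M(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At time $t$, set $x_{e,\phi(e,t)}=1$ for all $e\notin Z_t$. This is feasible. Suppose $x_{e,\phi}=1$ and $\phi$ is not the last period of $e$. If $e$ enters the cache between a step of $\phi$ and the following step, charge $w_e$ to this move. Otherwise, if $e$ leaves the cache between two steps of $\phi$, charge $w_e$ to that move. In the remaining case, $e$ is absent throughout $\phi$ and at the following step. This is impossible for a page $(C,1)$, and any other page pays penalties of at least $w_e$ during $\phi$. No cost is charged twice, and the last periods contribute at most $\sum_ew_e$.

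(b) Let $a_t(e_t)=0$, and for $e\ne e_t$ let $a_t(e)$ be the coordinate $(e,\phi(e,t))$ of $y_t$. The coordinates of $a_t$ sum to at least $n-k$. Choose any non-negative $z_1\le a_1$ with sum $n-k$. For $t\ge2$, obtain $z_t$ from the coordinatewise minimum of $z_{t-1}$ and $a_t$ by raising coordinates, subject to $z_t\le a_t$, until the sum is $n-k$. Then
\[
(z_{t-1}(e)-z_t(e))^+\le(a_{t-1}(e)-a_t(e))^+.
\]
The value $a_t(e)$ drops only when a new period of $e$ begins, and by at most the final value of the variable of the previous period. So the weighted decreases of $z$ total at most $c^\intercal y_T$, and its weighted movement is at most $2c^\intercal y_T+\sum_ew_e$. Since each period has total penalty at most $3w_e$, we also have $\sum_t\sum_ez_t(e)\pi_e(t)\le3c^\intercal y_T$. Now apply Proposition~\ref{prop:round}. As $z_t(e_t)=0$, the result is a cache sequence.
\end{proof}

\subsection{Upper bounds on the loss}

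\begin{lemma}\label{lem:assemble}
Suppose a distribution over finitely many clusterings satisfies $\E[\hat d]\le\alpha d$ with $\alpha\ge1$, and the bounds $\sigma$ and $R$ hold for each of them. Then $\gamma(M,k)=O(\alpha(\sigma+R))$.
\end{lemma}
\begin{proof}
Take the LPs~\eqref{eq:lp} of all the clusterings on disjoint sets of variables. Impose all their constraints, and let the objective be the expectation of their objectives. Parts~(a) of Lemmas~\ref{lem:reduction} and~\ref{lem:lp} encode a lazy schedule $S$ at cost at most $6\alpha\cost(S)+\beta$, where $\beta=O_M(1)$. To round a monotone sequence, sample one clustering and apply parts~(b) to its variables, using independent randomness in the two parts. The expected cost is $O(\sigma+R)\,c^\intercal y_T+O_M(1)$.

It remains to remove $\beta$. Let $t_0$ be the first time with $\OPT(r_1,\dots,r_{t_0})\ge\beta$. Withhold all earlier constraints until time $t_0$, and encode every schedule by the zero vector before $t_0$. The encoding now costs at most $(6\alpha+1)\cost(S)$, whether or not $t_0$ is reached. Before $t_0$, the rounding runs any competitive algorithm, which costs $O_M(1)$. At time $t_0$ it simulates the previous rounding from the beginning on the sequence $y_{\max\{t,t_0\}}$, moves to the resulting configuration, and follows the simulation from then on. Dividing the objective by $6\alpha+1$ gives a formulation with the claimed loss.
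\end{proof}

\begin{proposition}[\citet{BubeckCLLM18}]\label{prop:hst}
The $j$-server problem has a randomized $O(\log^2(j+1))$-competitive algorithm on every HST, and an $O(\log(j+1))$-competitive one on HSTs of constant depth.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, let $g'=\min\{g,\lfloor\log_2(k+1)\rfloor\}-1$. If $g'=0$, use Observation~\ref{obs:trivial}. Otherwise, by minimality of $g$, there are two sets of $2^{g-1}$ points whose distance is at least $g-1$ times the larger diameter. Choose subsets $A$ and $B$ of $2^{g'}$ points each. Then $|A|+|B|\le k+1$, so Theorem~\ref{thm:two} and Proposition~\ref{prop:known} give $\gamma(M,k)=\Omega(g')$.

For the upper bounds, combine Lemmas~\ref{lem:structure} and~\ref{lem:assemble}. We have $\sigma=5g$ and $\alpha=O(g)$. All clusters have fewer than $2^g$ points, so $R=O(g^2)$ by Proposition~\ref{prop:hst}. This gives $O(g^3)$. If $M$ is an HST, we may take $\alpha=2$. If $n=k+1$, then $C^+$ has $|C|+1$ points, and $R=O(g)$ by Proposition~\ref{prop:known}. Either improvement gives $O(g^2)$.
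\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In both cases $\alpha=2$ and $\sigma=5g$. If $n=k+1$, then $R=O(g)$ as above. If $M$ has constant depth, then so does each $C^+$, and $R=O(g)$ by Proposition~\ref{prop:hst}. Lemma~\ref{lem:assemble} gives $\gamma(M,k)=O(g)$. By Observation~\ref{obs:trivial} and Propositions~\ref{prop:known} and~\ref{prop:hst}, we also have $\gamma(M,k)\le\rho(M,k)=O(\log(k+1))$. The lower bound is that of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
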